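# Proportional Representation on Overlapping Sets of Sub-committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Lee showed that, under approval ballots, justified representation can hold in every sub-committee and in the whole committee at once. We ask for proportionality on an arbitrary family of overlapping, possibly weighted, sets of sub-committees, which we call scopes. For $M$ scopes and $k$ seats, a randomised polynomial-time rule gives every cohesive group its proportional share of every scope, in the sense of proportional justified representation, up to an additive error of $O(\gamma\sqrt{\log (2Mk)}+\log (2Mk))$. Here $\gamma$ is the factorisation norm of the family. For sub-committees of equal size, it follows that the best possible error of every family is determined, up to polylogarithmic terms, by its hereditary discrepancy. For windows of consecutive sub-committees, and groups that share a full slate throughout a window, we also prove that a committee with absolute constant error exists.

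## 1 Introduction

In sub-committee voting (SCV), introduced by Aziz and Lee [3], one electorate fills several sub-committees, each from its own pool of candidates. The pools may stand for offices, diversity classes, public issues or points in time. Aziz and Lee observed that justified representation (JR) [1] then has a local reading, IW-JR, and a global reading, weak-SW-JR. They proved that one committee can satisfy both. They proposed stronger axioms, such as proportional justified representation (PJR) [17], and sequential elections as next steps. They also noted that the global axiom treats all sub-committees as equally important.

A single sub-committee and the whole committee are only two of the levels at which an outcome is judged. Suppose that seats are divided by region, gender and year. A minority may expect its share of each regional delegation, of the women elected, and of the members elected in any five consecutive years. These sets of seats cross one another, so each winner has to serve several demands. This paper asks which families of such demands can be met together.

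Later work has mostly strengthened the global guarantee. Extended justified representation (EJR) is attainable on the whole outcome under matroid constraints [15]. With one winner per round, PJR in the sense of Bulteau et al. [6] is attainable on every prefix of the rounds [8]. Serial dictatorship satisfies PJR up to a loss that grows with the number of voters in the group [5]. Hazon et al. [11] give guarantees on all time intervals for ranked ballots with few distinct first choices. Kalaycı and Micha [12] give multiplicative guarantees for panels and their prefixes in metric sortition.

When voters belong to disjoint, known parties, crossing demands form a rounding problem. Examples are Tijdeman's chairman assignment problem [18] and multidimensional apportionment, which Cembrano et al. [7] treat with discrepancy theory. Approval ballots instead create exponentially many overlapping groups, and even detecting a neglected group is NP-hard [9]. We know of no published guarantee for arbitrary crossing families and unrestricted approval ballots whose additive loss is independent of the number of voters.

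**Contributions.** Our main result (Theorem 1) covers any family of $M$ scopes, where a scope gives each sub-committee a weight in $[0,1]$. With probability $1-\delta$, a polynomial-time rule gives every group, on every scope, its PJR entitlement up to
$$O\big(\gamma\sqrt L+L\big),\qquad L=\ln\frac{M}{\alpha\delta}.$$
Here $\alpha$ is the group's share of the electorate and $\gamma$ is the factorisation norm of the family. The error does not grow with the entitlement, the number of voters or the number of candidates. The members of a group with entitlement $t$ also have average satisfaction at least $t-1-O(\sqrt{tL})$. If the scopes are known and the ballots do not react to earlier outcomes, the same guarantees can be achieved sequentially, though our sequential rule is not efficient.

Next, for sub-committees of equal size, the PJR bound is close to optimal for each individual family. The best error is at least half the family's hereditary discrepancy, and exceeds it by at most a polylogarithmic factor and a logarithmic term (Corollary 1). The lower bound needs only two parties. In this sense, arbitrary approval ballots are little harder than a two-party election.

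Finally, a different argument removes all logarithms for windows of consecutive sub-committees (Theorem 2). This is an existence result, and it protects groups that could fill every sub-committee in the window with commonly approved candidates.

## 2 Sub-committee Voting

An approval-based SCV instance consists of:

- voters $N=\{1,\dots,n\}$;
- a candidate set $C$, partitioned into $C_1,\dots,C_\ell$;
- quotas $1\le k_j\le |C_j|$, with sum $k$;
- a ballot $A_i\subseteq C$ for each voter $i$.

A *committee* is a set $W\subseteq C$ with $|W\cap C_j|=k_j$ for every $j$. We write $N_c$ for the set of voters who approve $c$. A *group* is a nonempty set $X\subseteq N$, and $\alpha=|X|/n$ always denotes the share of the group under discussion. We write $\operatorname{avg}$ for the arithmetic mean over a finite set.

## 3 Justified Representation on a Family of Scopes

**Definition 1 (Scope).** A *scope* is a vector $w\in[0,1]^\ell$. A set of sub-committees is identified with its indicator vector. We put $w_c=w_j$ for $c\in C_j$, and $w(T)=\sum_{c\in T}w_c$ for $T\subseteq C$.

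In each sub-committee, a group may claim its share of the seats, provided that it has enough common candidates.

**Definition 2 (Entitlement and representation).** For a group $X$, a scope $w$ and a committee $W$, let
$$t_j(X)=\min\Big\{\alpha k_j,\ \Big|C_j\cap\bigcap_{i\in X}A_i\Big|\Big\},\qquad t(w,X)=\sum_j w_j\,t_j(X),$$
$$\operatorname{rep}(w,X)=w\Big(W\cap\bigcup_{i\in X}A_i\Big),\qquad \operatorname{sat}(w,X)=\operatorname*{avg}_{i\in X}w(W\cap A_i).$$
The committee satisfies *PJR on a family $\mathcal F$ with error $E$* if $\operatorname{rep}(w,X)\ge t(w,X)-E$ for all $w\in\mathcal F$ and all groups $X$.

Fractional entitlements accumulate across sub-committees, and a group need not agree in all of them. An error below one recovers the familiar axioms:

- On the singleton scopes, it implies PJR in each sub-committee, and hence IW-JR.
- On the full scope, it implies weak-SW-JR. A group with $\alpha\ge1/k$ and a common candidate in every $C_j$ has entitlement at least $\sum_j\min\{\alpha k_j,1\}\ge1$.
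- On the full scope with all $k_j=1$, it implies the temporal PJR of [6, 8].

We use two standard measures of how much the scopes interfere with one another.

**Definition 3.** The *hereditary discrepancy* of a finite family $\mathcal F$ is
$$\operatorname{herdisc}(\mathcal F)=\max_{J\subseteq[\ell]}\ \min_{\chi\in\{-1,1\}^J}\ \max_{w\in\mathcal F}\Big|\sum_{j\in J}w_j\chi_j\Big|.$$
Its *factorisation norm* $\gamma_2(\mathcal F)$ is the least $\gamma$ for which there are Euclidean vectors $p_w$ and $q_j$ with
$$\langle p_w,q_j\rangle=w_j,\qquad \|p_w\|\le\gamma,\qquad\|q_j\|\le1 \qquad (w\in\mathcal F,\ j\in[\ell]).\tag{1}$$

Semidefinite programming finds such vectors with $\gamma\le2\gamma_2(\mathcal F)$ in polynomial time. Matoušek, Nikolov and Talwar [16] proved that, for $|\mathcal F|=M$,
$$\gamma_2(\mathcal F)=O(\log 2M)\cdot\operatorname{herdisc}(\mathcal F).\tag{2}$$

## 4 Non-existence of Committees with Small Error

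We first show that discrepancy limits what any rule can achieve.

**Proposition 1.** For every family $\mathcal F$ and every integer $r\ge1$, there is an instance with all quotas equal to $r$ in which every committee has error at least $\operatorname{herdisc}(\mathcal F)/2$.

*Proof.* Let $J$ attain the hereditary discrepancy, and let $n=2r$. For $j\notin J$, nobody approves any candidate in $C_j$. For $j\in J$, the pool $C_j$ contains one candidate approved only by voter 1, and $r$ candidates approved by exactly the other voters.

In each $j\in J$, the groups $\{1\}$ and $N\setminus\{1\}$ have entitlements $1/2$ and $r-1/2$. Put $\chi_j=1$ if voter 1's candidate is elected in $C_j$, and $\chi_j=-1$ otherwise. On scope $w$, representation minus entitlement equals $\frac12\sum_{j\in J}w_j\chi_j$ for the first group. It equals the negative of this for the second. ∎

Even windows, whose hereditary discrepancy is one, rule out the exact axioms. The following example is classical in pinwheel scheduling; see also [11].

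**Example 1.** Three parties with shares $1/2$, $1/3$ and $1/6$ fill eight single-seat sub-committees. An error below one on all windows requires them to win once in every two, three and six consecutive seats, respectively. The third party must then win one of seats $2,\dots,7$, and the first party must win both neighbouring seats. The second party is absent from these three seats.

## 5 An Algorithm for Arbitrary Scopes

**Theorem 1.** Let $\mathcal F$ be a family of $M$ scopes, and let $0<\delta\le1/2$. Algorithm 1 runs in polynomial time. With probability at least $1-\delta$, its committee satisfies
$$\operatorname{rep}(w,X)\ \ge\ t(w,X)-O\big(\gamma_2(\mathcal F)\sqrt L+L\big),$$
$$\operatorname{sat}(w,X)\ \ge\ t(w,X)-1-O\big(\sqrt{t(w,X)\,L}\big)$$
simultaneously for all $w\in\mathcal F$ and all groups $X$. Here $L=\ln(M/(\alpha\delta))$, and the implied constants are absolute.

We outline the argument before giving the details. We compute a fractional outcome separately in each sub-committee, and then round all of them together by vector balancing. This controls the rounding error of any group named in advance. It cannot control all $2^n$ groups, because a group may form afterwards from the voters who were unlucky.

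Such a group is protected for a different reason. If its members have similar ballots, it behaves like the set of nearest neighbours of one of its members, and these sets can be named in advance. If their ballots differ, then two members together approve more winners than one does. We show that this gain pays for the difference between the group and the nearest-neighbour sets.

### The fractional outcome

Let $H=\lceil\log_2\ell\rceil$. The first lemma applies the local search for Proportional Approval Voting [2] to copies of the candidates.

**Lemma 1.** One can compute in polynomial time a vector $x\in[0,1]^C$, with entries that are multiples of $2^{-H}$ and sum to $k_j$ on each $C_j$, such that the numbers $u_{ij}=2^{-H}+\sum_{c\in A_i\cap C_j}x_c$ satisfy
$$\sum_{i\in N_c}\frac1{u_{ij}}\le\frac n{k_j}\qquad\text{for every }c\in C_j\text{ with }x_c<1.\tag{3}$$
The restriction of $x$ to $C_j$ uses only the ballots on $C_j$.

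*Proof.* Make $2^H$ copies of each candidate in $C_j$, and select any $k'=2^Hk_j$ copies. A voter who approves $s$ selected copies contributes $1+\frac12+\dots+\frac1s$ to the score.

While adding some copy would raise the score by at least $n/k'$, add it, and then remove the selected copy whose removal costs least. The removal costs of the $k'+1$ copies sum to at most $n$. Each exchange therefore gains at least $n/(k'(k'+1))$. The score is at most $nk'$, so there are polynomially many exchanges.

Let $x_c$ be the fraction of the copies of $c$ selected at the end. The stopping condition gives (3). ∎

Let $B$ be the set of powers of two in $[1,n]$. For $b\in B$, call voter $i$ *$b$-poor in $j$* if $u_{ij}\le4bk_j/n$, and *$b$-rich in $j$* otherwise. Split the candidates $c\in A_i$ with $x_c<1$ into two sets. The set $P_i^b$ contains those from pools in which $i$ is $b$-poor, and $R_i^b$ contains the rest.

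For a scope $w$ and $T\subseteq C$, put $\mu_w(T)=\sum_{c\in T}w_cx_c$. The next lemma says that a group can afford to lose a quarter of what its members receive where they are rich.

**Lemma 2.** If $b\in B$ and $b\le|X|<2b$, then
$$\operatorname*{avg}_{i\in X}\Big[\mu_w(A_i)-\tfrac14\mu_w(R_i^b)\Big]\ \ge\ t(w,X)-1.$$

*Proof.* Fix $j$, and let $f_i=\sum_{c\in A_i\cap C_j}x_c-\frac14\sum_{c\in R_i^b\cap C_j}x_c$. Since $\ell 2^{-H}\le1$, it suffices to show that $\operatorname{avg}_{i\in X}f_i\ge t_j(X)-2^{-H}$.

If every common candidate of $X$ in $C_j$ has $x_c=1$, then $f_i\ge t_j(X)$ for every $i\in X$. Otherwise, put $a=\alpha k_j$. By (3), $\operatorname{avg}_{i\in X}1/u_{ij}\le1/a$. Write $u=u_{ij}$. We claim that
$$f_i+2^{-H}\ge2a-a^2/u.$$
For a poor voter the left side equals $u$, and the claim is $(u-a)^2\ge0$. For a rich voter the left side is at least $\frac34u$, and $u>2a$. The claim then follows from
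$$\tfrac34u-2a+\frac{a^2}u=\frac{(3u-2a)(u-2a)}{4u}\ge0.$$
Averaging over $X$ gives $\operatorname{avg}f_i+2^{-H}\ge a\ge t_j(X)$. ∎

### Encoding the candidates as vectors

Fix a factorisation (1), where we may assume $\gamma>0$. Balancing the columns of a factorisation is the method behind the discrepancy bounds of [16]. We also need to encode the supporters of each candidate, at every group size, without increasing the norm. Inequality (3) makes this possible.

For $c\in C_j$, define $g_c\in\mathbb R^{N\times B}$ and $v_c$ by
$$g_c(i,b)=\frac{\mathbf 1[c\in P_i^b]}{\sqrt b},\qquad v_c=\frac{q_j\otimes g_c}{\sqrt8}.\tag{4}$$

**Lemma 3.** Every $v_c$ has norm at most one. For every $w\in\mathcal F$, $b\in B$ and set $Z$ of $b$ voters, there is a vector $\theta$ with $\|\theta\|\le\sqrt8\gamma$ such that
$$\langle\theta,v_c\rangle=w_c\operatorname*{avg}_{i\in Z}\mathbf 1[c\in P_i^b]\qquad\text{for all }c\in C.$$

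*Proof.* If $x_c=1$, then $g_c=0$. Otherwise, summing a geometric series and applying (3) gives
$$\|g_c\|^2=\sum_{i\in N_c}\ \sum_{\substack{b\in B\\ b\ge nu_{ij}/(4k_j)}}\frac1b\ \le\ \sum_{i\in N_c}\frac{8k_j}{nu_{ij}}\ \le\ 8.$$
For the second statement, take $\theta=\sqrt{8/b}\;p_w\otimes\mathbf 1_{Z\times\{b\}}$. ∎

### Rounding

We use the following theorem of Bansal, Dadush, Garg and Lovett [4].

**Lemma 4 (Gram–Schmidt walk [4]).** There are an absolute constant $\kappa_0$ and a randomised polynomial-time algorithm with the following property. Given vectors $z_1,\dots,z_s$ of norm at most one, it outputs signs $\chi_1,\dots,\chi_s$ such that, for every vector $\theta$,
$$\mathbb E\exp\Big\langle\theta,\sum_r\chi_rz_r\Big\rangle\le\exp(\kappa_0\|\theta\|^2).$$

We round one binary digit at a time, as in [14]. As in [10], we append a unit coordinate to each vector: $\bar v_c=(v_c,\mathbf e_c)$, where $\mathbf e_c$ is the unit vector of $c$ in $\mathbb R^C$.

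> **Algorithm 1.** *Input:* an SCV instance and a family $\mathcal F$. *Output:* a committee $W$.
>
> 1. Compute a factorisation (1) with $\gamma\le2\gamma_2(\mathcal F)$, the vector $x$ of Lemma 1, and the vectors (4). Set $x^H=x$.
> 2. For $h=H,H-1,\dots,1$:
>    - Within each $C_j$, pair up the candidates for which $2^hx^h_c$ is odd.
>    - Apply Lemma 4, with fresh randomness, to the vectors $(\bar v_c-\bar v_{c'})/\sqrt6$ of all pairs $(c,c')$ in all pools.
>    - For a pair with sign $\chi$, add $\chi2^{-h}$ to the entry of $c$ and subtract it from the entry of $c'$. Call the result $x^{h-1}$.
> 3. Return $W=\{c:x^0_c=1\}$.

The pairing exists because $2^hk_j$ is even. The vectors passed to Lemma 4 have norm at most one by Lemma 3. Each step preserves the quotas and the bounds $0\le x_c\le1$, and leaves multiples of $2^{-(h-1)}$. Hence $W$ is a committee. It contains every candidate with $x_c=1$.

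**Lemma 5.** Let $\kappa=24\kappa_0$.

(a) For every $\theta$,
$$\mathbb E\exp\Big\langle\theta,\sum_c(x^0_c-x_c)v_c\Big\rangle\le\exp(\kappa\|\theta\|^2).$$

(b) For every $a\in[0,1]^C$ and $|\lambda|\le1/\kappa$,
$$\mathbb E\exp\big(\lambda\langle a,x^0-x\rangle\big)\le\exp\big(\kappa\lambda^2\langle a,x\rangle\big).$$

*Proof.* Write $\mathbb E_h$ for expectation conditional on the steps that produced $x^h$. For every $\bar\theta$ determined by those steps, Lemma 4 gives
$$\mathbb E_h\exp\Big\langle\bar\theta,\sum_c(x^{h-1}_c-x^h_c)\bar v_c\Big\rangle\le\exp\big(6\kappa_04^{-h}\|\bar\theta\|^2\big).$$
Taking $\bar\theta=(\theta,0)$ at every step proves (a).

For (b), let $a'$ agree with $a$ on the candidates paired at step $h$ and vanish elsewhere. These candidates have $x^h_c\ge2^{-h}$, so $\|a'\|^2\le2^h\langle a,x^h\rangle$. Taking $\bar\theta=(0,sa')$ for a real number $s$ gives
$$\mathbb E_h\,e^{s\langle a,x^{h-1}\rangle}\le e^{(s+6\kappa_02^{-h}s^2)\langle a,x^h\rangle}.$$
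Set $\lambda_0=\lambda$ and $\lambda_h=\lambda_{h-1}+6\kappa_02^{-h}\lambda_{h-1}^2$. By induction, $|\lambda_h|\le2|\lambda|$ and $\lambda\le\lambda_h\le\lambda+\kappa\lambda^2(1-2^{-h})$. Applying the last display for $h=1,\dots,H$ yields
$$\mathbb E\,e^{\lambda\langle a,x^0\rangle}\le e^{\lambda_H\langle a,x\rangle}\le e^{(\lambda+\kappa\lambda^2)\langle a,x\rangle}.\qquad∎$$

### Proof of Theorem 1

**Step 1: tests on pairs of voters.** Fix $w\in\mathcal F$ and $b\in B$, and drop them from the notation. For $T\subseteq C$, let
$$\operatorname{dev}(T)=w(W\cap T)-\mu(T),\qquad \xi(T)=\frac1{12\kappa}\Big(|\operatorname{dev}(T)|-\frac{\mu(T)}{12}\Big).$$
Lemma 5(b), applied with $a_c=w_c\mathbf 1[c\in T]$ and $\lambda=\pm1/(12\kappa)$, shows that $\mathbb E\,e^{\xi(T)}\le2$.

Define the distance $D(i,i')=\mu(P_i\triangle P_{i'})$. Let $Z_i$ be the $b$ voters of $N$ nearest to $i$, with ties broken by index. This set does not depend on the rounding. Put
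$$Y_i=\operatorname*{avg}_{i'\in Z_i}\operatorname{dev}(P_{i'}),\qquad \eta_i=\frac{Y_i^2}{64\kappa\gamma^2}.$$
Lemmas 3 and 5(a) give $\mathbb E\,e^{sY_i}\le e^{8\kappa\gamma^2s^2}$ for all real $s$. Averaging this over a centred Gaussian $s$ of variance $1/(32\kappa\gamma^2)$ gives $\mathbb E\,e^{\eta_i}\le\sqrt2$.

Finally, put
$$\eta_i'=\frac{\min\{\operatorname{dev}(A_i),0\}^2}{8\kappa\mu(A_i)},$$
with $\eta_i'=0$ if $\mu(A_i)=0$. We always have $\operatorname{dev}(A_i)\ge-\mu(A_i)$. For $0<y\le\mu(A_i)$, Lemma 5(b) with $\lambda=-y/(2\kappa\mu(A_i))$ gives
$$\Pr[\operatorname{dev}(A_i)\le-y]\le e^{-y^2/(4\kappa\mu(A_i))}.$$
Hence $\Pr[\eta_i'\ge s]\le e^{-2s}$ for $s\ge0$, and so $\mathbb E\,e^{\eta_i'}\le2$.

Attach to each ordered pair $(i,i')\in N\times N$ the six *tests*
$$\xi(R_i),\quad\xi(A_{i'}\setminus A_i),\quad\xi(P_i\setminus P_{i'}),\quad\xi(P_{i'}\setminus P_i),\quad\eta_i,\quad\eta_i'.$$
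Let $\Psi_{w,b}$ be the average, over all pairs, of the sum of their exponentials. Then $\mathbb E\,\Psi_{w,b}\le12$. Since $\sum_{b\in B}b<2n$, Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\Psi_{w,b}\le\frac{24Mn}{b\delta}\qquad\text{for all }w\in\mathcal F\text{ and }b\in B.\tag{5}$$
We assume (5). The rest of the proof is deterministic.

**Step 2: from pairs to a group.** Fix $w$ and $X$, and take $b\in B$ with $b\le|X|<2b$. Let
$$\Lambda=\ln\frac{192M}{\alpha^3\delta}=O(L).$$
On any set of at least $b^2$ pairs, the exponential of each test has average at most $(n/b)^2\Psi_{w,b}\le e^\Lambda$. By Jensen's inequality, *each test has average at most $\Lambda$ on any such set*. We apply this to
$$X\times X\qquad\text{and}\qquad Q=\{(i,i'):i\in X,\ i'\in Z_i\}.$$

Define
$$U=\operatorname*{avg}_{i\in X}\mu(A_i),\qquad\rho=\operatorname*{avg}_{i\in X}\mu(R_i),\qquad\sigma=\operatorname*{avg}_{i,i'\in X}\mu(A_{i'}\setminus A_i).$$
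For $i,i'\in X$, the sets $A_i$ and $A_{i'}\setminus A_i$ are disjoint, and winners in either set represent $X$. Candidates with $x_c=1$ have no deviation. Averaging over $X\times X$ therefore gives
$$\operatorname{rep}(w,X)\ge U+\sigma+\operatorname*{avg}_{i\in X}\operatorname{dev}(P_i)+\operatorname*{avg}_{i\in X}\operatorname{dev}(R_i)+\operatorname*{avg}_{i,i'\in X}\operatorname{dev}(A_{i'}\setminus A_i).\tag{6}$$
By the first two tests, the last two terms sum to at least
$$-\frac{\rho+\sigma}{12}-24\kappa\Lambda.\tag{7}$$

**Step 3: comparison with nearest neighbours.** We have $P_i\setminus P_{i'}\subseteq(A_i\setminus A_{i'})\cup R_{i'}$. Also, $Z_i$ consists of the $b\le|X|$ voters nearest to $i$. Hence
$$\operatorname*{avg}_Q D\le\operatorname*{avg}_{X\times X}D\le2(\sigma+\rho).$$
Now average over $Q$ the identity
$$\operatorname{dev}(P_i)=\operatorname{dev}(P_{i'})+\operatorname{dev}(P_i\setminus P_{i'})-\operatorname{dev}(P_{i'}\setminus P_i).$$
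The first term on the right averages to $\operatorname{avg}_{i\in X}Y_i$. By the fifth test and the Cauchy–Schwarz inequality, this is at least $-8\gamma\sqrt{\kappa\Lambda}$. The third and fourth tests bound the other two terms. We obtain
$$\operatorname*{avg}_{i\in X}\operatorname{dev}(P_i)\ge-8\gamma\sqrt{\kappa\Lambda}-\frac{\sigma+\rho}6-24\kappa\Lambda.\tag{8}$$
Combining (6), (7) and (8) gives
$$\operatorname{rep}(w,X)\ \ge\ \Big(U-\frac\rho4\Big)+\frac34\sigma-8\gamma\sqrt{\kappa\Lambda}-48\kappa\Lambda.$$
Since $\sigma\ge0$, Lemma 2 proves the first guarantee.

**Step 4: average satisfaction.** The sixth test and the Cauchy–Schwarz inequality give
$$\operatorname{sat}(w,X)\ge U-\sqrt{8\kappa\Lambda U}.$$
Write $t=t(w,X)$. We claim that $\operatorname{sat}(w,X)\ge t-1-\sqrt{8\kappa\Lambda t}$. This is trivial if $t\le8\kappa\Lambda$. If $U\le t$, it follows from $U\ge t-1$, which holds by Lemma 2. In the remaining case it follows because $y-\sqrt{8\kappa\Lambda y}$ is increasing for $y\ge8\kappa\Lambda$. ∎

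## 6 Optimality, Diversity Constraints and Sequential Voting

A group with $\alpha<1/k$ has entitlement below one. For a bound that is uniform over all groups, we may therefore take $\delta=1/2$ and $L=O(\log 2Mk)$. Proposition 1, Theorem 1 and (2) now give the following.

**Corollary 1.** Let all quotas equal $r$. Let $E^*(\mathcal F,r)$ be the least error with which PJR on $\mathcal F$ can be guaranteed, over all electorates, pools and ballots. Then
$$\tfrac12\operatorname{herdisc}(\mathcal F)\ \le\ E^*(\mathcal F,r)\ \le\ O\Big(\operatorname{herdisc}(\mathcal F)\log^{3/2}(2Mk)+\log(2Mk)\Big).$$

For particular families, it is better to bound $\gamma_2$ directly.

**Corollary 2.** For arbitrary quotas, Algorithm 1 achieves the following errors with probability at least $1/2$.

(a) If every sub-committee has positive weight in at most $\Delta$ scopes, the error is $O\big(\sqrt{\Delta\log(2\Delta k)}+\log(2\Delta k)\big)$.

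(b) If $\mathcal F$ consists of all windows of consecutive sub-committees, the error is $O(\log^{3/2}2k)$. The same committee achieves this error on every unimodal scope.

*Proof.* For (a), let $q_j=(w_j)_{w\in\mathcal F}/\sqrt\Delta$ and $p_w=\sqrt\Delta\,\mathbf e_w$. This gives $\gamma_2\le\sqrt\Delta$, and there are at most $\Delta\ell$ nonzero scopes.

For (b), every index lies in $O(\log2\ell)$ dyadic intervals, and every window is a disjoint union of $O(\log2\ell)$ of them. The corresponding incidence vectors give $\gamma_2=O(\log2\ell)$. A unimodal scope is a convex combination of windows and the zero vector, and both representation and entitlement are linear in $w$. ∎

For example, suppose that candidates have $d$ attributes, with a quota for each combination of attribute values. Part (a), with $\Delta=d+2$, covers each combination, each single attribute value and the whole committee at once. For fixed $d$, the error is $O(\log 2k)$. Part (b) shows that one need only agree on the order of importance of the sub-committees. A single committee then serves all weights in $[0,1]$ that respect this order.

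The nearest-neighbour sets appear only in the analysis. The algorithm can therefore also be run sequentially.

**Proposition 2.** Suppose that the voters, pools, quotas and scopes are known at the outset. Suppose also that the ballots are fixed in advance but revealed one pool at a time. There is a randomised rule that elects each sub-committee before seeing later ballots and satisfies both guarantees of Theorem 1. We do not claim polynomial running time.

*Proof.* Kulkarni, Reis and Rothvoss [13] give an online algorithm that signs any fixed sequence of vectors of norm at most one so that every prefix sum is $10$-subgaussian. It needs only the dimension and a bound on the number of vectors in advance. Multiplying all its signs by one uniformly random sign makes the sum symmetric. The inequality of Lemma 4 then holds with an absolute constant.

Run an independent copy of this algorithm for each $h\in\{1,\dots,H\}$. When $C_j$ arrives, compute its entries $x_c$ and vectors $v_c$, which require only the ballots on $C_j$. Then pass its pairs through copies $H,\dots,1$.

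Conditional on the randomness of copies $H,\dots,h+1$, the entire input of copy $h$ is fixed. Lemma 5, and with it the rest of the proof, therefore applies unchanged. ∎

## 7 Constant Error on Windows

Say that a group *agrees in $j$* if its members have at least $k_j$ commonly approved candidates in $C_j$. For $k_j=1$, this is the usual notion of agreement in a round.

**Theorem 2.** Every instance has a committee such that, for every window $J$ and every group $X$ that agrees in all $j\in J$,
$$\operatorname{rep}(J,X)\ \ge\ \alpha\sum_{j\in J}k_j-1000.$$

We have not optimised the constant. The proof divides voting power among temporary parties, called tracks, and rounds their shares as in the chairman assignment problem [18]. Rounding loses up to two seats per track, so a group must not depend on too many tracks. We ensure this by maximising an objective that rewards large tracks and charges for each new one.

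*Proof.* **Tracks.** List the $k$ seats in the order of their sub-committees. A group agrees at a seat if it agrees in that seat's sub-committee. A *coin* is a pair (voter, seat), and it has mass $1/n$.

A *track* $T$ consists of:

- a group $S_T$;
- a nonempty interval $K_T$ of seats at which $S_T$ agrees;
- a set of coins in $S_T\times K_T$, which it *owns*;
- a parameter $\omega_T>0$.

Let $a_T(G)$ be the mass that $T$ owns at the seats in $G$. Its *value* is
$$\tfrac32\omega_T\big(a_T(K_T)-3\big)-\tfrac12\omega_T^3|K_T|.$$
A track of mass at most three has negative value. For any other track, the best parameter satisfies $\omega_T^2=(a_T(K_T)-3)/|K_T|$. Hence there is a system of tracks with disjoint sets of coins that has maximum total value. Fix one.

**The committee.** Sort the coins of each track by seat, and split them into consecutive bundles of $n$ coins, discarding the remainder. Any $r$ bundles contain coins from at least $r$ seats. By Hall's theorem, the bundles can be matched to distinct seats, each bundle to the seat of one of its coins.

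Fill each seat matched to a bundle of $T$ with a not yet elected common candidate of $S_T$. Agreement makes this possible. Fill the other seats arbitrarily. The number $h_T(G)$ of seats that $T$ receives in an interval $G$ satisfies
$$h_T(G)\ge a_T(G)-2,\qquad h_T(K_T)\ge a_T(K_T)-1.\tag{9}$$

**Two consequences of optimality.** Fix $X$ and $J$, and let $I$ be the interval of seats of $J$. Put $\operatorname{len}(G)=\alpha|G|$ and $z_T=\omega_T/\sqrt\alpha$, and divide all values by $\sqrt\alpha$. A track now has value
$$\tfrac32z_T\big(a_T(K_T)-3\big)-\tfrac12z_T^3\operatorname{len}(K_T).$$
In the optimal system, $a_T(K_T)=z_T^2\operatorname{len}(K_T)+3$, so this value is $z_T^3\operatorname{len}(K_T)$.

First, we may *cut* an interval $G\subseteq K_T$ out of $T$, leaving at most two tracks with the same parameter. This loses at most
$$\tfrac32z_T\big(a_T(G)+3\big)-\tfrac12z_T^3\operatorname{len}(G).\tag{10}$$
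The loss cannot be negative, so
$$a_T(G)\ge\tfrac13z_T^2\operatorname{len}(G)-3.\tag{11}$$

Second, let $G\subseteq I$ be an interval and let $\zeta>0$. Let $y$ be the mass of the coins in $X\times G$ owned by tracks with $z_T\le\zeta$. Move these coins to a new track for $X$ on $G$ with $z=\frac32\zeta$. Optimality gives
$$\tfrac94\zeta(y-3)-\tfrac{27}{16}\zeta^3\operatorname{len}(G)\le\tfrac32\zeta y,$$
and hence
$$y\le9+\tfrac94\zeta^2\operatorname{len}(G).\tag{12}$$

**Trimming the window.** From now on, consider only tracks for which $S_T$ meets $X$ and $K_T$ meets $I$. Every seat that they receive in $I$ represents $X$. Such a track is *inner* if $K_T\subseteq I$. Otherwise $K_T$ contains the first or last seat of $I$, and we call the track *heavy* if $z_T\ge1/3$ and *light* if $z_T<1/3$.

Let $I_1$ be the longest prefix of $I$ contained in the intervals of 27 heavy tracks, or the empty set if there is none. By (9) and (11), heavy tracks receive at least $\operatorname{len}(I_1)-135$ seats in $I_1$. Define $I_3$ in the same way as a suffix of $I\setminus I_1$; the same bound applies to it.

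Let $I_2$ be the rest of $I$. If it is empty, we are done. Otherwise, the maximality of $I_1$ and $I_3$ implies that at most 52 heavy tracks meet $I_2$.

**A competing system.** A new track for $X$ on $I_2$, with $z=1$ and all coins of $X\times I_2$, would have value $\operatorname{len}(I_2)-\frac92$. For each track $T$ that meets $I_2$, we resolve any conflict in one of five ways and record a *charge*. Write $s=\operatorname{len}(K_T)$ and $z=z_T$.

- *Delete* $T$. The charge is $z^3s$.
- *Leave* $T$ its coins, so that the new track goes without them. The charge is $\frac32s$.
- *Skip* $K_T$, removing its seats from the new track. For an inner track this may split the new track, and the charge is $s+\frac92$. For any other track, $K_T\cap I_2$ is a prefix or suffix of $I_2$, and the charge is $\operatorname{len}(K_T\cap I_2)$.
- *Cut* $K_T\cap I_2$ out of $T$. The charge is (10).
- *Take* the coins of $T$ in $X\times I_2$. The charge is $\frac32z$ times their mass.

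These operations can be performed together. The new tracks are the components of $I_2$ that remain after the skipped intervals are removed. Their number is at most one more than the number of skipped inner tracks. They own all coins of $X$ at their seats, except those left to other tracks. The total value changes by at least $\operatorname{len}(I_2)-\frac92$ minus the sum of the charges. By optimality,
$$\operatorname{len}(I_2)-\tfrac92\le\sum_T\operatorname{charge}(T).\tag{13}$$
It remains to choose the operations.

*Inner tracks.* We obtain a charge of at most $z^2s+2$, which is at most $h_T(I)$ by (9). If $z\le1$, delete. If $z^2\ge\frac32$, leave. Otherwise let $e=(z^2-1)s$. If $e\ge\frac52$, skip, at charge $s+\frac92\le z^2s+2$. If $e<\frac52$, delete, at charge
$$z^3s=z^2s+\frac{z^2}{z+1}\,e<z^2s+\frac34\cdot\frac52.$$

*Heavy tracks.* Let $G=K_T\cap I_2$. If $\operatorname{len}(G)\le a_T(G)+3$, skip. Otherwise cut, in which case (10) is at most
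$$\big(a_T(G)+3\big)\big(\tfrac32z-\tfrac12z^3\big)\le a_T(G)+3.$$
In both cases, the charge is at most $h_T(I_2)+5$.

*Light tracks.* Take the coins. The charge is at most $a_T(I)/2$. By (9), this is at most $h_T(I)$ whenever $a_T(I)\ge4$.

For the remaining light tracks, (11) gives $z_T^2\operatorname{len}(K_T\cap I)<21$. Those with $\zeta/2<z_T\le\zeta$ therefore meet $I$ only within a prefix and a suffix, each with $\operatorname{len}$ below $84/\zeta^2$. By (12), the coins taken from them have mass at most $2(9+189)=396$. Their total charge is at most $594\zeta$. Summing over $\zeta=\frac13,\frac16,\frac1{12},\dots$ gives at most $396$.

**Conclusion.** We have counted the seats of heavy tracks separately in $I_1$, $I_2$ and $I_3$, and the seats of all other tracks once. With (13), this gives
$$\operatorname{rep}(J,X)\ge\operatorname{len}(I)-2\cdot135-\tfrac92-52\cdot5-396>\operatorname{len}(I)-1000.\qquad∎$$

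## 8 Discussion

Up to small additive errors, the compatibility of local and global representation extends far beyond two levels. For equal quotas, the only obstacle, apart from polylogarithmic terms, is the discrepancy of the family of scopes. Table 1 collects the bounds.

| Scopes | Groups protected | PJR error | Computation |
|---|---|---|---|
| Any $M$ weighted scopes | All | $O(\gamma_2\sqrt{\log 2Mk}+\log 2Mk)$ | Randomised polynomial |
| Overlap at most $\Delta$ | All | $O(\sqrt{\Delta\log 2\Delta k}+\log 2\Delta k)$ | Randomised polynomial |
| Windows and unimodal weights | All | $O(\log^{3/2}2k)$ | Randomised polynomial |
| Windows | Those agreeing throughout | $O(1)$ | Existence only |

*Table 1: Guarantees for simultaneous proportional representation.*

Our guarantees are additive, so they complement the exact two-level theorem of Aziz and Lee and do not imply it. Three questions remain open. Can the error for overlap $\Delta$ be bounded by a function of $\Delta$ alone? Can a committee as in Theorem 2 be found in polynomial time? Finally, Theorem 1 gives some member of each group satisfaction at least $t-1-O(\sqrt{tL})$, which is an approximate form of EJR. Can this loss also be made polylogarithmic for families of small discrepancy?
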